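# The worst-case error of Ritz vectors for the smallest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible angle between the $j$th Ritz vector and the $j$th eigenvector of a Hermitian matrix, both counted from the bottom of the spectrum. The data are the $k$ Ritz values, bounds for the individual residual norms, and a number $\beta$. Either $\beta$ exceeds the $j$th Ritz value and bounds the matrix from below on the orthogonal complement of the trial subspace, or it exceeds all Ritz values and bounds the $(k+1)$st eigenvalue from below. The worst-case angle is less than $\pi/2$ exactly when two explicit inequalities hold. Its squared tangent is then the maximum of an explicit function of one variable, and an arrowhead matrix attains it. In this setting the result improves the bounds of Nakatsukasa, by a factor that is unbounded. Under the first assumption on $\beta$, we also determine the worst-case sine for the invariant subspace of the smallest eigenvalues to within a factor $\sqrt2$. The vector bound extends to self-adjoint operators.

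## 1. Introduction

The Rayleigh–Ritz process (R-R) extracts from a $k$-dimensional trial subspace approximate eigenpairs $(\hat\lambda_i,\hat x_i)$ of a Hermitian matrix $A$, with residual norms $\|r_i\|=\|A\hat x_i-\hat\lambda_i\hat x_i\|$. The usual way to compare $\hat x_j$ with the eigenvector of an eigenpair $(\lambda,x)$ is the Davis–Kahan $\sin\theta$ theorem [5],
$$\sin\angle(x,\hat x_j)\le \frac{\|r_j\|}{\mathrm{gap}_c},\tag{1.1}$$
where $\mathrm{gap}_c$ separates $\hat\lambda_j$ from the other eigenvalues of $A$. For clustered eigenvalues this is pessimistic.

Let $A_3$ be the compression of $A$ to the orthogonal complement of the trial subspace, and let $\mathrm{Gap}$ be the distance from $\lambda$ to the spectrum of $A_3$. Nakatsukasa [9, Thm. 4.1] proved that
$$\sin\angle(x,\hat x_j)\le
\frac{\|r_j\|}{\mathrm{Gap}-\sum_{i\ne j}\frac{\|r_i\|^2}{|\hat\lambda_i-\lambda|}}
\sqrt{1+\Big(\sum_{i\ne j}\frac{\|r_i\|}{|\hat\lambda_i-\lambda|}\Big)^2}\tag{1.2}$$
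whenever the denominator is positive. He also proved a variant that treats the other residuals as one block. To our knowledge these are still the best bounds of their kind.

The bound (1.2) is optimal to first order as all residuals tend to zero. It leaves open what can be guaranteed for residuals of a given size, and whether anything can be guaranteed when its denominator is negative. It also contains the unknown $\lambda$.

In this work we settle these questions for eigenvalues counted from an end of the spectrum. Suppose that $\|r_i\|\le\rho_i$, and that either $A_3\succeq\beta I$ with $\beta>\hat\lambda_j$, or $\lambda_{k+1}(A)\ge\beta>\hat\lambda_k$. Our main result, Theorem 4.1, gives the exact supremum $\theta_j^*$ of $\angle(x_j,\hat x_j)$ over all matrices consistent with these data. For example, for $j=1$ and $A_3\succeq\beta I$ it reads
$$\tan^2\theta_1^*=\max_{\mu_1\le t\le\hat\lambda_1}\ (\hat\lambda_1-t)\,
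\frac{1+\sum_{i\ge2}\frac{\rho_i^2}{(\hat\lambda_i-t)^2}}{\beta-t-\sum_{i\ge2}\frac{\rho_i^2}{\hat\lambda_i-t}},\tag{1.3}$$
provided that $\hat\lambda_1<\hat\lambda_2$ and the denominator is positive at $t=\hat\lambda_1$. Otherwise $\theta_1^*=\pi/2$. Here $\mu_1$ is the smallest root of $\beta-t=\sum_{i\ge1}\rho_i^2/(\hat\lambda_i-t)$.

The answer has two features that (1.2) does not show. First, the residuals of the Ritz values below $\hat\lambda_j$, however large, have no influence on whether a nontrivial bound exists. Second, the maximum over $t$ can be interior, so the matrix with the largest eigenvalue error can be far from having the largest eigenvector error. Section 4.1 gives examples of both, in which $\theta_j^*\to0$ while (1.2) is inapplicable or its computable form exceeds one.

We also give three extensions.

1. When the whole residual matrix is known and a separation condition holds, we again find the exact worst case (Theorem 4.2).
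2. For the invariant subspace of the smallest eigenvalues, with $A_3\succeq\beta I$, we find the worst-case sine to within a factor $\sqrt2$ (Theorem 5.1). In the same setting, under a gap condition, we sharpen the bounds of [9] in unitarily invariant norms (Theorem 5.2).
3. We carry the vector bound over to self-adjoint operators (Theorem 6.1).

For eigenvalues with spectrum of $A_3$ on both sides we prove only the closed-form improvement of (1.2) in Theorem 3.1. We do not treat the SVD.

Several earlier results are related. The block form used throughout, and the plan of estimating the blocks of an eigenvector, come from [9]. That paper builds on observations of Knyazev [7] and Ovtchinnikov [10]. Weinberger [13] and Liu and Vejchodský [8] bound eigenvector errors using eigenvalue enclosures in place of residuals. Sleijpen, van den Eshof and Smit [12] give optimal a priori bounds in terms of the angle to the trial subspace. The assumption $\lambda_{k+1}\ge\beta$ is that of Lehmann's optimal eigenvalue bounds; see [3]. A maximization over the position of the eigenvalue, with a small extremal matrix, occurs in the work of Albeverio, Motovilov and Selin [1] on $2\times2$ block operators. Among recent papers, [6] and [14] bound eigenvalue errors, and [2] bounds the distance to a class of subspaces associated with a cluster.

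*Notation.* Eigenvalues $\lambda_1\le\dots\le\lambda_n$ and Ritz values $\hat\lambda_1\le\dots\le\hat\lambda_k$ are in increasing order, and $1\le k<n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|||\cdot|||$ for any unitarily invariant norm, and $\preceq$ for the semidefinite order. The vector $\sigma(B)$ lists the singular values of $B$ in nonincreasing order, padded with zeros if needed. Weak majorization is denoted by $\prec_w$. Empty sums are zero, and arithmetic is exact.

## 2. Setup

### 2.1. The information available after R-R

In an orthonormal basis that starts with the Ritz vectors,
$$A=\begin{bmatrix}\hat\Lambda&R^*\\R&A_3\end{bmatrix},\qquad
\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k),\quad R=[r_1,\dots,r_k].\tag{2.1}$$
We work in this basis, so $\hat x_j=e_j$. If $n=k+1$, then (2.1) is an *arrowhead matrix*. An eigenvector $x=\left[\begin{smallmatrix}u\\z\end{smallmatrix}\right]$ with eigenvalue $\lambda$ satisfies
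$$(\hat\lambda_i-\lambda)u_i=-r_i^*z,\qquad (A_3-\lambda I)z=-Ru,\tag{2.2}$$
and
$$\tan^2\angle(x,\hat x_j)=\frac{\|z\|^2+\sum_{i\ne j}|u_i|^2}{|u_j|^2}.\tag{2.3}$$

Fix $j\le k$, the Ritz values, positive numbers $\rho_1,\dots,\rho_k$, and a number $\beta$. Fix also one of the following two assumptions:

**(I)** $A_3\succeq\beta I$, where $\beta>\hat\lambda_j$;

**(II)** $\lambda_{k+1}\ge\beta$, where $\beta>\hat\lambda_k$.

A matrix (2.1) of any order is *admissible* if it satisfies the chosen assumption and $\|r_i\|\le\rho_i$ for all $i$. Our object is
$$\theta_j^*=\sup\{\angle(x_j,\hat x_j):\ A\text{ admissible},\ Ax_j=\lambda_jx_j,\ x_j\neq0\}.$$

We repeatedly use the following fact. The inertia of a Hermitian matrix is that of a nonsingular leading block plus that of its Schur complement. Applied to $A-\beta I$, it shows that each assumption is equivalent to $A_3\succeq A_3^0$, where
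$$A_3^0=\beta I\ \text{ in case (I)},\qquad A_3^0=\beta I-R(\beta I-\hat\Lambda)^{-1}R^*\ \text{ in case (II)}.$$

To treat both cases at once, for $t<\beta$ put $\gamma_i(t)=\beta-t$ in case (I) and $\gamma_i(t)=\beta-\hat\lambda_i$ in case (II). Define
$$c_i(t)=\frac{\hat\lambda_i-t}{\gamma_i(t)},\qquad q_i(t)=\frac{\rho_i^2}{(\hat\lambda_i-t)^2},\qquad f_l(t)=\sum_{i\ge l}c_i(t)q_i(t).\tag{2.4}$$
In both cases $c_1(t)\le\dots\le c_k(t)$. For $l\le k$, the function $f_l$ increases from $0$ to $\infty$ on $(-\infty,\min(\hat\lambda_l,\beta))$. Let $\mu_l$ be the point of this interval where $f_l=1$. Set $\mu_{k+1}=\beta$ and $\hat\lambda_0=-\infty$.

Finally, if $t<\beta$ is not a Ritz value, direct calculation gives
$$M(t):=A_3^0-tI-R(\hat\Lambda-tI)^{-1}R^*=(\beta-t)\Big(I-\sum_{i=1}^k\frac{r_ir_i^*}{\gamma_i(t)(\hat\lambda_i-t)}\Big).\tag{2.5}$$
The Schur complement of $\hat\Lambda-tI$ in $A-tI$ is $M(t)+(A_3-A_3^0)$.

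### 2.2. Which eigenpairs are possible

The next lemma replaces the matrix problem by linear inequalities in the numbers $|u_i|^2$. Its second part shows that nothing is lost in doing so.

**Lemma 2.1.** *(a) Every eigenpair of an admissible matrix with $\lambda<\beta$ satisfies*
$$|\hat\lambda_i-\lambda|\,|u_i|\le\rho_i\|z\|\quad(1\le i\le k),\qquad \sum_{i=1}^kc_i(\lambda)|u_i|^2\ge\|z\|^2.\tag{2.6}$$
*(b) If $\lambda<\beta$ and $u\in\mathbb R^k$ satisfy (2.6) with $z=1$, then $(\lambda,\left[\begin{smallmatrix}u\\1\end{smallmatrix}\right])$ is an eigenpair of an admissible real arrowhead matrix, with $r_i=-(\hat\lambda_i-\lambda)u_i$.*

*Proof.* By (2.2), $z^*(A_3-\lambda I)z=\sum_i(\hat\lambda_i-\lambda)|u_i|^2$ and $|r_i^*z|=|\hat\lambda_i-\lambda||u_i|$. Substituting the definition of $A_3^0$ gives, in both cases,
$$z^*(A_3-A_3^0)z=(\beta-\lambda)\Big(\sum_ic_i(\lambda)|u_i|^2-\|z\|^2\Big).\tag{2.7}$$
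This proves (a). For (b), take the stated $r_i$ and the scalar $A_3=\lambda+\sum_i(\hat\lambda_i-\lambda)u_i^2$. Then (2.2) holds, and hence so does (2.7). Now (2.6) gives $|r_i|\le\rho_i$ and $A_3\ge A_3^0$. ∎

We also need a routine enclosure of the eigenvalues.

**Lemma 2.2.** *An admissible matrix satisfies $\lambda_l\ge\mu_l$ for $l\le k+1$, and $\lambda_l\le\hat\lambda_l$ for $l\le k$.*

*Proof.* The upper bound is Cauchy interlacing. For the lower bound, let $t<\mu_l$ differ from all Ritz values, and let $p\le l-1$ Ritz values lie below $t$. In the sum in (2.5), the terms with $i\ge l$ have total norm at most $f_l(t)<1$. Those with $i\le p$ are negative semidefinite. The other $l-1-p$ terms each have rank at most one. So $M(t)$, and with it $M(t)+(A_3-A_3^0)$, has at most $l-1-p$ negative eigenvalues. Thus $A-tI$ has at most $l-1$, and $\lambda_l\ge t$. ∎

## 3. A tangent bound in terms of Gap

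We first give the best form of (1.2) that uses the same quantities. This section needs neither (I) nor (II), nor any ordering of the Ritz values. The argument is that of [9, Thm. 4.1], with the estimates postponed to the last step.

**Theorem 3.1.** *Let $(\lambda,x)$ be an eigenpair of (2.1). Obtain $\hat\Lambda_2$ and $R_2$ from $\hat\Lambda$ and $R$ by deleting the index $j$. Suppose that $D=\hat\Lambda_2-\lambda I$ is nonsingular and $\|R_2D^{-1}R_2^*\|<\mathrm{Gap}$. Then*
$$\tan\angle(x,\hat x_j)\le\frac{\|r_j\|\sqrt{1+\|R_2D^{-1}\|^2}}{\mathrm{Gap}-\|R_2D^{-1}R_2^*\|}.\tag{3.1}$$
*Let $\eta_+$ and $\eta_-$ be the sums of $\|r_i\|^2/|\hat\lambda_i-\lambda|$ over the $i\ne j$ with $\hat\lambda_i>\lambda$ and with $\hat\lambda_i<\lambda$, respectively. If $\max(\eta_+,\eta_-)<\mathrm{Gap}$, then*
$$\tan\angle(x,\hat x_j)\le\frac{\|r_j\|}{\mathrm{Gap}-\max(\eta_+,\eta_-)}\sqrt{1+\sum_{i\ne j}\frac{\|r_i\|^2}{(\hat\lambda_i-\lambda)^2}}.\tag{3.2}$$
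*Equality in (3.2) is attained for any prescribed positive values of $\mathrm{Gap}$, $\|r_i\|$ and $\hat\lambda_i-\lambda$ $(i\ne j)$ with $\eta_+<\mathrm{Gap}$.*

*Proof.* Let $y$ be $u$ without its $j$th entry. By (2.2),
$$y=-D^{-1}R_2^*z,\qquad (A_3-\lambda I-R_2D^{-1}R_2^*)z=-r_ju_j .$$
Hence $(\mathrm{Gap}-\|R_2D^{-1}R_2^*\|)\|z\|\le\|r_j\||u_j|$. In particular $u_j\ne0$, and (2.3) gives (3.1). The bound (3.2) follows from $-\eta_-I\preceq R_2D^{-1}R_2^*\preceq\eta_+I$ and $\|R_2D^{-1}\|\le\|R_2D^{-1}\|_F$.

For equality, take $\lambda=0$ and the arrowhead matrix with $r_i>0$, $A_3=\mathrm{Gap}$ and $\hat\lambda_j=r_j^2/(\mathrm{Gap}-\eta_+)$. It has the null vector given by $z=1$ and $u_i=-r_i/\hat\lambda_i$, and (2.3) gives equality. ∎

The bound (3.1) implies both bounds of [9, Thm. 4.1]. Compared with (1.2), the bound (3.2) has a tangent in place of a sine, a sum of squares in place of a squared sum, and $\max(\eta_+,\eta_-)$ in place of $\eta_++\eta_-$. It still involves $\lambda$, and it makes no use of $\hat\lambda_j$. The next section removes both defects.

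## 4. Optimal error bounds for Ritz vectors

The decisive condition is
$$\hat\lambda_{j-1}<\mu_j\qquad\text{and}\qquad\hat\lambda_j<\mu_{j+1}.\tag{4.1}$$
It says that the enclosure of $\lambda_j$ in Lemma 2.2 is disjoint from those of its neighbors. It does not involve $\rho_1,\dots,\rho_{j-1}$.

Assume (4.1), let $\mu_j\le t<\hat\lambda_j$, and evaluate $c_i$ and $q_i$ at $t$. Then $c_i<0$ for $i<j$, and $c_i>0$ for $i\ge j$. Define
$$p_i=q_i\quad(i\ge j),\qquad p_i=\min\Big\{q_i,\ \frac{\sum_{l>i}c_lp_l-1}{|c_i|}\Big\}\quad(i=j-1,\dots,1),\tag{4.2}$$
and
$$F_j(t)=c_j\max_{1\le l\le j}\ \frac{1+\sum_{i\ge l,\,i\ne j}p_i}{1-\sum_{i\ge l,\,i\ne j}c_ip_i}.\tag{4.3}$$
Since $f_j(t)\ge1$, downward induction shows that $p_i\ge0$ and
$$\sum_{i\ge l}c_ip_i\ge1\quad(l\le j),\qquad\text{with equality if }p_l<q_l.\tag{4.4}$$
The denominators in (4.3) are at least $1-f_{j+1}(\hat\lambda_j)>0$. Setting $F_j(\hat\lambda_j)=0$ therefore makes $F_j$ continuous on $[\mu_j,\hat\lambda_j]$. One evaluation of $F_j$ takes $O(k)$ operations.

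**Theorem 4.1.** *Assume (I) or (II).*

*(a) If (4.1) holds, then every admissible matrix satisfies $\tan^2\angle(x_j,\hat x_j)\le F_j(\lambda_j)$, and*
$$\tan^2\theta_j^*=\max_{\mu_j\le t\le\hat\lambda_j}F_j(t).\tag{4.5}$$
*The angle $\theta_j^*$ is attained by an admissible real arrowhead matrix.*

*(b) If (4.1) fails, then $\theta_j^*=\pi/2$.*

*Proof.* We first prove the upper bound in (a). Let $t=\lambda_j$, which lies in $[\mu_j,\hat\lambda_j]$ by Lemma 2.2. If $t=\hat\lambda_j$, then (2.6) gives $\|z\|^2\le f_{j+1}(t)\|z\|^2$. This forces $z=0$, then $u_i=0$ for $i\ne j$, and the angle is zero.

Now let $t<\hat\lambda_j$. Since $t$ is not a Ritz value, $z\ne0$. Scale so that $\|z\|=1$, and write
$$w_i=|u_i|^2,\qquad s=\sum_{i<j}|c_i|w_i,\qquad H=1-f_{j+1}(t)>0,\qquad m=1+\sum_{i>j}q_i .$$
By (2.6), $w_i\le q_i$ for all $i$ and $c_jw_j\ge H+s$. Hence $s\le f_j(t)-1$, and by (2.3),
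$$\tan^2\angle(x_j,\hat x_j)\le c_j\,\frac{m+\sum_{i<j}w_i}{H+s}.\tag{4.6}$$
If $s=0$, the right side is the term $l=j$ of (4.3).

Suppose $s>0$, and put
$$s_l=\sum_{l\le i<j}|c_i|p_i=f_j(t)-\sum_{i\ge l}c_ip_i .$$
By (4.4), either $p_i=q_i$ for all $i$, or $s_l=f_j(t)-1$ for some $l$. In both cases $s\le s_1$. Choose $l<j$ with $s_{l+1}<s\le s_l$. For $l<i<j$ we have $s_i<f_j(t)-1$, so $p_i=q_i\ge w_i$ by (4.4).

Let $\omega=(s-s_{l+1})/|c_l|\in(0,p_l]$. Because $|c_1|\ge\dots\ge|c_{j-1}|$,
$$\sum_{i<j}w_i=\frac{s}{|c_l|}+\sum_{i<j}\Big(1-\frac{|c_i|}{|c_l|}\Big)w_i
\le\frac{s}{|c_l|}+\sum_{l<i<j}\Big(1-\frac{|c_i|}{|c_l|}\Big)p_i=\omega+\sum_{l<i<j}p_i .$$
Thus the right side of (4.6) is at most
$$c_j\,\frac{m+\sum_{l<i<j}p_i+\omega}{H+s_{l+1}+|c_l|\omega}.$$
This expression is monotone in $\omega\in[0,p_l]$. Its values at the two endpoints are the terms $l+1$ and $l$ of (4.3), so it is at most $F_j(t)$.

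We next show that the bound is attained. Choose $t<\hat\lambda_j$ maximizing $F_j$, and $l$ maximizing (4.3). Put
$$u_i=0\ \ (i<l),\qquad u_i=\sqrt{p_i}\ \ (i\ge l,\ i\ne j),\qquad u_j^2=\frac{1-\sum_{i\ge l,\,i\ne j}c_ip_i}{c_j}.$$
Then $\sum_ic_iu_i^2=1$. Also $u_i^2\le q_i$ for all $i$; for $i=j$ this is (4.4). Lemma 2.1(b) gives an admissible arrowhead matrix with eigenpair $(t,\left[\begin{smallmatrix}u\\1\end{smallmatrix}\right])$. Interlacing for a matrix of order $k+1$ gives
$$\lambda_{j-1}\le\hat\lambda_{j-1}<t<\hat\lambda_j\le\lambda_{j+1},$$
where the first two inequalities are omitted if $j=1$. So $t=\lambda_j$, and by (2.3) the squared tangent equals $F_j(t)$.

It remains to prove (b). Suppose $\mu_{l+1}\le\hat\lambda_l$ for $l=j-1$ or $l=j$; then $1\le l<k$. We construct an admissible matrix with $\lambda_l=\lambda_{l+1}$. If $\hat\lambda_l=\hat\lambda_{l+1}$, take $R=0$ and $A_3=\beta$.

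Otherwise $t=\hat\lambda_l$ satisfies $f_{l+1}(t)\ge1$. Apply Lemma 2.1(b) with $u_i=0$ for $i\le l$ and $u_i=\sqrt{q_i(t)}$ for $i>l$. The resulting matrix is the direct sum of $\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_l)$ and an arrowhead block with eigenvalue $t<\hat\lambda_{l+1}$. By interlacing, $t$ is the smallest eigenvalue of that block, so $\lambda_l=\lambda_{l+1}=t$.

In both cases $\lambda_j$ is multiple, and so has an eigenvector orthogonal to $\hat x_j$. ∎

For use without a maximization, we record a closed-form consequence. Define
$$h(t)=\beta-t-\sum_{i>j}\frac{\rho_i^2}{\hat\lambda_i-t},\qquad m(t)=1+\sum_{i>j}\frac{\rho_i^2}{(\hat\lambda_i-t)^2}.\tag{4.7}$$

**Corollary 4.1.** *Assume (I) and (4.1). For $\mu_j\le t\le\hat\lambda_j$,*
$$F_j(t)\le\frac{\rho_j^2}{h(t)^2}\left(m(t)+\min\Big\{\sum_{i<j}\frac{\rho_i^2}{(t-\hat\lambda_i)^2},\ \frac{h(t)}{4(t-\hat\lambda_{j-1})}\Big\}\right).\tag{4.8}$$
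*An upper bound for $\tan^2\theta_j^*$ is obtained by evaluating $h$ and $m$ at $\hat\lambda_j$ and replacing the other occurrences of $t$ by $\mu_j$.*

*Proof.* We may take $t<\hat\lambda_j$. Put $\bar p=\sum_{l\le i<j}p_i$ and $\bar s=\sum_{l\le i<j}(t-\hat\lambda_i)p_i$. The term $l$ of (4.3) is $(\hat\lambda_j-t)(m+\bar p)/(h+\bar s)$, and (4.4) says that $h+\bar s\le\rho_j^2/(\hat\lambda_j-t)$. So this term is at most $\rho_j^2(m+\bar p)/(h+\bar s)^2$. Now (4.8) follows from $\bar p\le\sum_{i<j}q_i$ and
$$(h+\bar s)^2\ge4h\bar s\ge4h\,(t-\hat\lambda_{j-1})\,\bar p .$$
The last claim holds because $h$ is decreasing and $m$ is increasing. ∎

We make three remarks.

**Remark 4.1 (Comparison with earlier bounds).** Take $\beta=\lambda_{\min}(A_3)$, $\rho_i=\|r_i\|$ and $t=\lambda_j$. When both bounds apply, the right side of (4.8) is at most the square of that of (1.2). The Ritz values below $\hat\lambda_j$ have left the denominator, and the bound stays finite as their residuals tend to infinity.

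For $k=1$, Theorem 4.1 gives $\tan2\theta_1^*=2\rho_1/(\beta-\hat\lambda_1)$ in case (I), and $\tan\theta_1^*=\rho_1/(\beta-\hat\lambda_1)$ in case (II). These are the single-vector $\tan2\theta$ and $\tan\theta$ theorems of [5].

**Remark 4.2 (Exact residual norms).** Requiring $\|r_i\|=\rho_i$ does not change the supremum in (4.5). Start from the extremal arrowhead matrix, with corner entry $\alpha$. Append to $R$ a row with entries $\sqrt{\rho_i^2-r_i^2}$, and take $A_3=\operatorname{diag}(\alpha+L^{-1/2},L)$. For large $L$ we have $A_3\succeq A_3^0$. As $L\to\infty$, the simple eigenvalue $\lambda_j$ and its eigenvector converge to those of the arrowhead matrix.

**Remark 4.3 (The two assumptions).** When $\beta>\hat\lambda_k$, assumption (I) implies (II). Case (II) needs no information about $A_3$, so a lower bound for $\lambda_{k+1}$ from any source gives a guaranteed result.

### 4.1. Examples

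Both examples use (I) with $k=2$, $\beta=1$ and $\varepsilon\to0$.

*A large residual below the target.* Let $j=2$ and
$$\hat\lambda_1=-\varepsilon^2,\quad\hat\lambda_2=0,\quad\rho_1=2\varepsilon,\quad\rho_2=\varepsilon^2 .$$
Then $\mu_2\ge-\varepsilon^4$, so (4.1) holds. Corollary 4.1 gives $\tan\theta_2^*\le\varepsilon/2+O(\varepsilon^3)$.

Now consider any matrix with $\|r_i\|=\rho_i$ and $\lambda_{\min}(A_3)=1$. It has $\|r_1\|^2/|\hat\lambda_1-\lambda_2|\ge4>\mathrm{Gap}$. Hence neither bound of [9, Thm. 4.1] applies, even with the exact eigenvalue. The unconditional bound of [9, Thm. 3.1] is at least $4/\mathrm{Gap}>1$.

*An interior maximum.* Let $j=1$ and
$$\hat\lambda_1=0,\quad\hat\lambda_2=\varepsilon^6,\quad\rho_1=\varepsilon^2,\quad\rho_2=\varepsilon^4 .$$
Then $\mu_1\sim-\varepsilon^4$, and uniformly for $0\le d\le-\mu_1$,
$$F_1(-d)=\Big(d+\frac{\varepsilon^8d}{(\varepsilon^6+d)^2}\Big)(1+O(\varepsilon^2)).$$
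The maximum occurs at $d\sim\varepsilon^6$ and gives $\tan\theta_1^*\sim\varepsilon/2$. By contrast, (1.2) exceeds one when evaluated with the computable gaps $1$ and $\varepsilon^6$.

The natural candidate for the worst case is the arrowhead matrix with $r_i=\rho_i$ and $A_3=\beta$, which has $\lambda_1=\mu_1$. Its angle is only about $\sqrt2\,\varepsilon^2$.

### 4.2. Using the whole residual matrix

The angles between the residuals can also be computed, and the worst case given this extra information can again be found exactly. Let $\lambda_i^0$ be the eigenvalues of the matrix $A^0$ obtained from (2.1) by taking $A_3=A_3^0$.

We use the S-lemma [11] in the following form. Let $M$ and $N$ be Hermitian, and let $M$ have a negative eigenvalue. Then $z^*Nz\le0$ holds whenever $z^*Mz\le0$ if and only if $N\preceq\xi M$ for some $\xi\ge0$. The complex case follows from the real one by separating real and imaginary parts.

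**Theorem 4.2.** *Fix $\hat\Lambda$, $R$ and $\beta$, and let $A_3$ range over all matrices for which the chosen assumption, (I) or (II), holds. Suppose $\hat\lambda_{j-1}<\lambda_j^0<\hat\lambda_j<\lambda_{j+1}^0$. Then*
$$\sup_{A_3}\tan^2\angle(x_j,\hat x_j)=\sup_{\lambda_j^0<t<\hat\lambda_j}\ \inf\{\tau\ge0:\ N(t,\tau)\preceq\xi M(t)\text{ for some }\xi\ge0\},$$
*where*
$$N(t,\tau)=I+\sum_{i\ne j}\frac{r_ir_i^*}{(\hat\lambda_i-t)^2}-\tau\frac{r_jr_j^*}{(\hat\lambda_j-t)^2}.$$

*Proof.* We have $\lambda_i\ge\lambda_i^0$ for all $i$, and $\lambda_i\le\hat\lambda_i$ for $i\le k$. Thus $\lambda_j$ is simple and is the only eigenvalue in $[\lambda_j^0,\hat\lambda_j]$. By continuity, the supremum on the left is unchanged if we require $A_3\succ A_3^0$.

Take such an $A_3$. If $\lambda_j=\hat\lambda_j$, then $\lambda_j$ cannot increase when a positive multiple of $I$ is added to $A_3$. Its derivative in that direction is $\|z\|^2/\|x_j\|^2$, so $z=0$ and the angle is zero. Otherwise $t=\lambda_j$ is not a Ritz value, $z\ne0$, and
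$$z^*M(t)z=-z^*(A_3-A_3^0)z<0 .$$
For $\hat\lambda_{j-1}<t<\hat\lambda_j$, the inertia of $A^0-tI$ shows that $M(t)$ has a negative eigenvalue exactly when $t>\lambda_j^0$.

Conversely, let $\lambda_j^0<t<\hat\lambda_j$ and $z^*M(t)z<0$. Take
$$A_3=A_3^0-\frac{M(t)zz^*M(t)}{z^*M(t)z}\succeq A_3^0 .$$
The Schur complement in $A-tI$ then annihilates $z$. So $t=\lambda_j$, and $z$ is the lower block of its eigenvector.

By (2.2) and (2.3), the inequality $\tan^2\angle(x_j,\hat x_j)\le\tau$ is equivalent to $z^*N(t,\tau)z\le0$. It therefore holds for all $A_3$ exactly when, for each $t\in(\lambda_j^0,\hat\lambda_j)$, this form is nonpositive on $\{z:z^*M(t)z<0\}$. That set is nonempty, and its closure is $\{z:z^*M(t)z\le0\}$. The S-lemma finishes the proof. ∎

Both $M$ and $N$ act as scalars on the orthogonal complement of the range of $R$. The inner problem thus has two scalar unknowns and reduces to order at most $k+1$.

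## 5. Bounds for invariant subspaces

When (4.1) fails, one must group Ritz vectors together. Let $\hat X_1$ consist of the first $k_1$ Ritz vectors, and partition (2.1) as
$$A=\begin{bmatrix}\hat\Lambda_1&0&R_1^*\\0&\hat\Lambda_2&R_2^*\\R_1&R_2&A_3\end{bmatrix},\qquad X_1=\begin{bmatrix}W\\Y\\Z\end{bmatrix}.$$
Here $X_1$ has orthonormal columns and $AX_1=X_1\Lambda_1$, with $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_{k_1})$. The sines of the principal angles $\theta_1\ge\dots\ge\theta_{k_1}$ between $X_1$ and $\hat X_1$ are the singular values of $\left[\begin{smallmatrix}Y\\Z\end{smallmatrix}\right]$. We write $\sin\Theta$ for the diagonal matrix of these sines.

The first result says that, up to a factor $\sqrt2$, the whole group behaves like one Ritz vector with Ritz value $\hat\lambda_{k_1}$ and residual norm $\|R_1\|$.

**Theorem 5.1.** *Put $a=\hat\lambda_{k_1}$. Fix the Ritz values and $\rho>0$, and consider all matrices with $\|R_1\|\le\rho$, $\|r_i\|\le\rho_i$ for $i>k_1$, and $A_3\succeq\beta I$. Let $h$ and $m$ be given by (4.7) with $j=k_1$. Assume that $\hat\lambda_i>a$ for $i>k_1$ and that $h(a)>0$. Let $\mu<a$ solve $(a-\mu)h(\mu)=\rho^2$, and define $\theta_*\in(0,\pi/2)$ by*
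$$\tan^2\theta_*=\max_{\mu\le t\le a}\frac{(a-t)m(t)}{h(t)} .$$
*Then*
$$\sin^2\theta_*\le\sup\|\sin\Theta\|^2\le\min\Big\{2\sin^2\theta_*,\ \frac{(a-\mu)m(a)}{h(a)}\Big\}.\tag{5.1}$$
*As $\rho\to0$ with the other data fixed, the ratio of the two outer expressions tends to one.*

*Proof.* By Theorem 4.1, $\theta_*$ is the worst-case angle of the first Ritz vector for the data $(a,\rho)$ and $(\hat\lambda_i,\rho_i)$, $i>k_1$. The extremal arrowhead matrix has its first eigenvalue below $a$. By Lemma 2.2 its second eigenvalue is above $a$. Its direct sum with $\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_{k_1-1})$ proves the lower bound.

For the upper bound, shift so that $a=0$. Let $X$ consist of any subset of the columns of $X_1$, and denote its blocks again by $W,Y,Z$. Then $AX=X\Lambda$ with $\Lambda\preceq0$ diagonal. Put
$$U=\begin{bmatrix}W\\Y\end{bmatrix},\qquad P=Z^*Z,\qquad C=W^*\hat\Lambda_1W-\Lambda .$$
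The two block rows of (2.1) give
$$\Lambda U^*U-U^*\hat\Lambda U=Z^*RU=P\Lambda-Z^*A_3Z .$$
Since $U^*U=I-P$, it follows that
$$Z^*A_3Z-P\Lambda-\Lambda P=C+Y^*\hat\Lambda_2Y.\tag{5.2}$$
The row of $Y$ belonging to $\hat\lambda_i$ is $y_i=-r_i^*ZG_i$, where $G_i=(\hat\lambda_iI-\Lambda)^{-1}$ and $\|G_i\|\le1/\hat\lambda_i$. Therefore
$$y_i^*y_i\preceq\rho_i^2G_iPG_i,\tag{5.3}$$
and (5.2) yields
$$\mathcal L(P):=\beta P-P\Lambda-\Lambda P-\sum_{i>k_1}\hat\lambda_i\rho_i^2G_iPG_i\preceq C .$$

We claim that a Hermitian $\Delta$ with $\mathcal L(\Delta)\preceq0$ satisfies $\Delta\preceq0$. Indeed, suppose its largest eigenvalue $\delta$ were positive, with unit eigenvector $v$. Then
$$v^*\mathcal L(\Delta)v\ge\delta\Big(\beta-2v^*\Lambda v-\sum_{i>k_1}\hat\lambda_i\rho_i^2\|G_iv\|^2\Big)\ge\delta\,h(0)>0,$$
a contradiction.

On diagonal matrices, $\mathcal L$ is multiplication by $h(\Lambda)-\Lambda m(\Lambda)\succ0$. So if $C\preceq E$ with $E$ diagonal, the claim gives $P\preceq E\,(h(\Lambda)-\Lambda m(\Lambda))^{-1}$. Together with (5.3), this gives
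$$Y^*Y+Z^*Z\preceq E\,\psi(\Lambda)^{-1},\qquad\psi(t)=\frac{h(t)}{m(t)}-t.\tag{5.4}$$
The function $\psi$ is positive and decreasing for $t\le0$. Moreover, $\sin^2\theta_*$ is the maximum of $-t/\psi(t)$ over $[\mu,0]$.

Two choices of $E$ are available. The first is $E=-\Lambda$, because $\hat\Lambda_1\preceq0$. The second is $E=-\mu I$. To see this, let $A'$ be $A$ with $\hat\Lambda_1$ replaced by zero, so that $C=-X^*A'X$. The leading $k\times k$ block of $A'-\mu I$ is positive definite, and its Schur complement is at least $(h(\mu)-\rho^2/|\mu|)I=0$. Thus $A'\succeq\mu I$.

Apply the first choice to the columns of $X_1$ with eigenvalues in $[\mu,0]$, and the second to the remaining columns. In each case (5.4) bounds the squared norm of the corresponding columns of $\left[\begin{smallmatrix}Y\\Z\end{smallmatrix}\right]$ by $\sin^2\theta_*$. Adding the two bounds gives $\|\sin\Theta\|^2\le2\sin^2\theta_*$.

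The second choice, applied to all columns, gives $\|\sin\Theta\|^2\le-\mu/\psi(0)$. This is the other bound in (5.1). The last assertion follows from $\sin^2\theta_*\ge-\mu/\psi(\mu)$ and $\mu\to0$. ∎

The second result concerns all the angles. Split $\{k_1+1,\dots,k\}$ into groups $J$ in any way. Let $R_J$ and $\hat\Lambda_J$ be the corresponding submatrices, and let $\ell_J=\min_{i\in J}\hat\lambda_i$. Define
$$\tilde h(t)=\beta-t-\sum_J\frac{\|R_J\|^2}{\ell_J-t},\qquad\tilde m(t)=1+\sum_J\frac{\|R_J\|^2}{(\ell_J-t)^2}.$$

**Theorem 5.2.** *Suppose that $A_3\succeq\beta I$, that $\ell_J>\lambda_{k_1}$ for all $J$, and that $\tilde h(\lambda_{k_1})>0$. Put $t_i=\lambda_{k_1+1-i}$. Then*
$$\sum_{i=1}^p\sin^2\theta_i\le\sum_{i=1}^p\frac{\tilde m(t_i)}{\tilde h(t_i)^2}\,\sigma_i(R_1)^2\qquad(1\le p\le k_1).\tag{5.5}$$
*Moreover, with $b=\sum_J\|R_J\|/(\ell_J-\lambda_{k_1})$, every unitarily invariant norm satisfies*
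$$|||\sin\Theta|||\le\frac{|||R_1|||}{\tilde h(\lambda_{k_1})}\Big(\frac b2+\sqrt{1+\frac{b^2}4}\Big).\tag{5.6}$$

*Proof.* Write $\mathbf t=(t_i)$; operations on vectors are entrywise. We use the standard relations
$$\sigma(B_1+B_2)\prec_w\sigma(B_1)+\sigma(B_2),\qquad \sigma(B_1B_2)\prec_w\sigma(B_1)\sigma(B_2).$$
We also use that, among nonnegative nonincreasing vectors, $\prec_w$ is preserved by addition, by squaring, and by multiplication by such a vector [4, Chs. II–IV].

If $BS-S\Lambda_1=F$ with $B\succeq\ell I$ and $\ell>\lambda_{k_1}$, then
$$S=\int_0^\infty e^{-sB}Fe^{s\Lambda_1}\,ds,\qquad\text{so}\qquad\sigma(S)\prec_w\frac{\sigma(F)}{\ell-\mathbf t}.\tag{5.7}$$
Apply this to the block equations
$$\hat\Lambda_JY_J-Y_J\Lambda_1=-R_J^*Z,\qquad A_3Z-Z\Lambda_1=-R_1W-\sum_JR_JY_J .$$
Since $\|W\|\le1$, we obtain
$$\sigma(Y_J)\prec_w\frac{\|R_J\|\,\sigma(Z)}{\ell_J-\mathbf t},\qquad
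\sigma(Z)\prec_w\frac{\sigma(R_1)}{\beta-\mathbf t}+\mathbf g\,\sigma(Z),\qquad \mathbf g=1-\frac{\tilde h(\mathbf t)}{\beta-\mathbf t}.$$
The vector $\mathbf g$ is nonincreasing, with entries in $[0,1)$. Iterating the second relation and summing the geometric series gives
$$\sigma(Z)\prec_w\sigma(R_1)/\tilde h(\mathbf t).\tag{5.8}$$
The numbers $\sin^2\theta_i$ are the eigenvalues of $Z^*Z+\sum_JY_J^*Y_J$. They are therefore weakly majorized by $\sigma(Z)^2+\sum_J\sigma(Y_J)^2$, and (5.5) follows.

For (5.6), put $D_J=\hat\Lambda_J-\lambda_{k_1}I$ and write $e^{s(\Lambda_1-\lambda_{k_1}I)}=\frac12(I+V_s)$, where $\|V_s\|\le1$. By (5.7),
$$Y_J=-\tfrac12D_J^{-1}R_J^*Z-\tfrac12\int_0^\infty e^{-sD_J}R_J^*ZV_s\,ds .$$
The first terms, stacked on top of $Z$, form a matrix $TZ$ with $\|T\|\le\sqrt{1+b^2/4}$. The norms of the integral terms add up to at most $\frac b2|||Z|||$. Now use (5.8). ∎

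**Remark 5.1 (Comparison with [9]).** Take $\beta=\lambda_{\min}(A_3)$, and either one group or groups of size one. In the present setting, (5.5) then implies the two bounds with numerator $R_1$ in [9, Thm. 5.1], and it gives each singular value of $R_1$ its own gaps. For general unitarily invariant norms, (5.6) lowers the factor $1+b$ of [9, Remark 5.2]. If the hypotheses hold with $\hat\lambda_{k_1}$ in place of $\lambda_{k_1}$, then by monotonicity every $\lambda_i$ in the bounds may be replaced by $\hat\lambda_i$.

**Remark 5.2 (Sharpness).** Let $k_1=2$, $k=3$ and
$$A=\begin{bmatrix}-L&0&0&v_1\\0&0&0&v_2\\0&0&1&b_0\\v_1&v_2&b_0&\beta\end{bmatrix}.$$
The blocks $w,y,z$ of each of the first two eigenvectors satisfy $z=-v^Tw/\tilde h(\lambda)$ and $y=-b_0z/(1-\lambda)$. The limits below are stated up to signs of rows and columns.

First take $v=\varepsilon(\sin\phi,\cos\phi)^T$. Let $\varepsilon\to0$, then $\beta\to\infty$, then $L\to\infty$. We get $b\to b_0$ and
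$$\frac{\tilde h(\lambda_2)}{\varepsilon}\begin{bmatrix}Y\\Z\end{bmatrix}\to\begin{bmatrix}0&b_0\cos\phi\\\sin\phi&\cos\phi\end{bmatrix}.$$
The squared trace norm of the limit is $1+b_0^2\cos^2\phi+2b_0|\sin\phi\cos\phi|$. Its maximum over $\phi$ is $(b_0/2+\sqrt{1+b_0^2/4})^2$. So the factor in (5.6) cannot be lowered to any other continuous function of $b$.

Next take $v=\sqrt\beta\,(\sqrt{13},1)^T$, $\rho^2=14\beta$ and $\rho_3=b_0=8$. Let $\beta\to\infty$ and then $L\to\infty$. Then $\lambda_1\to-\infty$, $\lambda_2\to-1$, $W\to I$, and
$$\beta\|\sin\Theta\|^2\to\left\|\begin{bmatrix}0&4\\\sqrt{13}&1\end{bmatrix}\right\|^2=15+\sqrt{17}>19 .$$
On the other hand, $\beta\sin^2\theta_*$ tends to the maximum of $d+64d/(1+d)^2$ over $[0,14]$. This maximum is at most $18$: the second term is at most $16$, which covers $d\le2$, and on $[2,14]$ the function is convex with both endpoint values below $18$. Thus the subspace problem has a strictly larger worst case here, and the factor $2$ in (5.1) cannot be replaced by $1$. We have not determined the best constant.

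## 6. Eigenvectors of a self-adjoint operator

Let $\mathcal A$ be a self-adjoint operator, possibly unbounded, on an infinite-dimensional Hilbert space. Let the $k$-dimensional trial subspace $Q$ lie in its domain, with residual norms at most $\rho_i$. Assumption (I) now means that $\langle z,\mathcal Az\rangle\ge\beta\|z\|^2$ for all $z\perp Q$ in the domain. Assumption (II) means that the spectral projector of $(-\infty,\beta)$ has rank at most $k$. The restrictions $\beta>\hat\lambda_j$ and $\beta>\hat\lambda_k$, respectively, remain in force.

**Theorem 6.1.** *Assume (I) or (II), together with (4.1). Then the spectrum of $\mathcal A$ below $\beta$ consists of at least $j$ and at most $k$ eigenvalues, counted with multiplicity. An eigenvector $x_j$ for the $j$th of them satisfies*
$$\tan^2\angle(x_j,\hat x_j)\le\max_{\mu_j\le t\le\hat\lambda_j}F_j(t).$$

*Proof.* Every $(k+1)$-dimensional subspace of the domain contains a nonzero vector orthogonal to $Q$. So under (I), as under (II), the spectral projector of $(-\infty,\beta)$ has rank at most $k$. The min–max principle then gives eigenvalues $\lambda_1\le\dots\le\lambda_j\le\hat\lambda_j<\beta$, with orthonormal eigenvectors $x_1,\dots,x_j$.

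Choose a subspace of the domain, of finite dimension greater than $k$, that contains $Q$ and $x_1,\dots,x_j$. The compression of $\mathcal A$ to this subspace has the same Ritz pairs on $Q$, and its residual norms are no larger. It inherits (I) directly, and (II) by the min–max principle. The same principle shows that $(\lambda_j,x_j)$ is its $j$th eigenpair. Theorem 4.1 applies to the compression and gives the result. ∎
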